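# A Sharp External Field Threshold for Approximating Partition Functions of Two-State Spin Systems with Couplings of Both Signs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-state spin systems without hard constraints, written as Ising models, whose fields satisfy $B_v\ge D+\kappa d_v$. Here $d_v$ is the total strength of the *antiferromagnetic* edges at $v$. Nothing is assumed about the ferromagnetic couplings or the degrees. For every fixed $D>0$ we prove that the partition function has an FPRAS if $\kappa\tanh(\kappa+D)>1$, and has none if $\kappa\tanh(\kappa+D)<1$, unless NP = RP.

Strong spatial mixing fails in this class. In place of the self-avoiding tree we build a computation tree that deletes or contracts ferromagnetic edges, and use it to bound the total influence of a spin up to the threshold. When degrees and couplings are bounded, the same conditions $D>0$ and $\kappa\tanh(\kappa+D)>1$ also give a zero-free region, exponential locality of marginals and a deterministic FPTAS.

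## I. Introduction

Approximating the partition function of a two-state spin system is a central problem of approximate counting. Efficient algorithms have come mainly from two sources.

The first is ferromagnetism. Jerrum and Sinclair [1] gave a fully polynomial randomized approximation scheme (FPRAS) for the ferromagnetic Ising model in a consistent field, on every graph and at every temperature. For nonzero fields there are also fast samplers [2] and, at bounded degree, a deterministic scheme (FPTAS) based on the Lee–Yang theorem [3]. These methods need nonnegative couplings, as do their extensions to ferromagnetic two-spin systems [4], [5].

The second is decay of correlations. Weitz [6] reduced marginals on a graph to marginals on its self-avoiding tree. For homogeneous antiferromagnetic systems this gives an FPTAS up to the uniqueness threshold [7], [8], beyond which the problem is hard [9], [10]. Degree bounds were recently removed for several models [11]. Zhang [12] treated couplings of both signs and showed that a uniformly large field implies strong spatial mixing. That condition needs a field of at least $(d-1)J$, where $d$ bounds the average degree along paths and $J$ bounds all couplings. Later large-field results [13], [14] also charge for every interaction, whatever its sign.

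A ferromagnetic edge therefore costs nothing in the first approach, while in the second it costs as much as an antiferromagnetic edge. Asano contraction [15] can add ferromagnetic couplings to a system with a zero-free polydisc, but polydisc criteria stop short of the computational threshold already for the hard-core model.

In this paper we determine how much field is needed when only the antiferromagnetic edges are charged. For fields $B_v\ge D+\kappa d_v$ with fixed $D>0$, the computational threshold is the curve
$$\kappa\tanh(\kappa+D)=1 .$$
The hard instances have no ferromagnetic edges. So adding ferromagnetic edges, of any strength and in any pattern, does not move the threshold, although it can destroy uniqueness of the Gibbs measure. To our knowledge, no sharp threshold was previously known for frustrated systems with an unrestricted ferromagnetic part.

The obstacle is that the self-avoiding tree fixes spins to $-$, and one such spin on a strong ferromagnetic edge takes the system out of the class. We use Weitz's step only at vertices without ferromagnetic edges. A ferromagnetic edge is either contracted, or deleted at the price of a shift in one field. This mixture is adapted from the proof of the Ding–Song–Sun inequality [16]. Two facts are new: the shift has the favourable sign even under frustration, and the effective field at the root is a potential for both steps with no loss. A related potential was used on trees by Guo and Lu [4].

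The sampler combines the resulting bound with localization [17], field dynamics [18] and its edge version [2], [19]. The deterministic algorithm uses Barvinok's interpolation [20], [21]. Existing routes from couplings to deterministic counting and zero-freeness [22], [23] assume bounds under all pinnings. Such bounds fail here, so we argue directly on the new tree.

Section II gives definitions and results. Section III constructs the tree and proves the influence bound and a zero-freeness lemma. Section IV gives the algorithms and the hardness result. Section V concludes.

## II. Preliminaries and Main Results

### A. Two-State Spin Systems

A *system* $G$ is a finite multigraph $(V,E)$ with $n$ vertices, real couplings $J_e$ and real fields $B_v$. Loops and zero couplings are discarded. For $\sigma\in\{\pm1\}^V$ let
$$w_G(\sigma)=\exp\Big(\sum_{e=uv}J_e\sigma_u\sigma_v+\sum_vB_v\sigma_v\Big),\qquad Z(G)=\sum_\sigma w_G(\sigma),\qquad \mu_G=\frac{w_G}{Z(G)} .$$
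Every two-state system without hard constraints has this form up to a constant factor, once the linear part of each edge energy is moved into the fields.

Let $E^+$ be the set of *ferromagnetic* edges, those with $J_e>0$. Put
$$d_v=\sum_{e\ni v,\ J_e<0}|J_e| .$$
For $D,\kappa\ge0$, let $\mathcal C(D,\kappa)$ be the class of systems with $B_v\ge D+\kappa d_v$ for all $v$.

We use two elementary facts. First, if $S$ is the set of minus spins of $\sigma$ and $\partial S$ is its edge boundary, then
$$\frac{w_G(\sigma)}{w_G(+,\dots,+)}\le\exp\Big(-2\sum_{v\in S}(B_v-d_v)-2\sum_{e\in\partial S\cap E^+}J_e\Big).\tag{1}$$

Second, given $\sigma\sim\mu_G$, open each ferromagnetic edge with equal end spins independently with probability $1-e^{-2J_e}$ [24]. Call the open components *clusters*. In the joint weight of spins and edges, a closed ferromagnetic edge contributes a factor independent of the spins. Hence flipping a minus cluster $C$ to plus multiplies the joint weight by at least
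$$\exp\Big(2\sum_{v\in C}(B_v-d_v)\Big).\tag{2}$$

### B. Definitions and Notations

**Definition 2.1** Write $\mu f$ for an expectation, and $\mu_G^{v\pm}$ for $\mu_G$ conditioned on $\sigma_v=\pm$. The *effective field* and the *influence* are
$$H_G(v)=\frac12\log\frac{\mu_G(\sigma_v=+)}{\mu_G(\sigma_v=-)},\qquad I_G(v,u)=\mu_G^{v+}(\sigma_u=+)-\mu_G^{v-}(\sigma_u=+).$$
For $e=uv$, let $A_e$ be the event $\sigma_u=\sigma_v$.

**Definition 2.2** For $D\ge0$, let $\kappa_c(D)$ be the positive root of $\kappa\tanh(\kappa+D)=1$. It decreases continuously from $\kappa_c(0)=1.1996\ldots$ towards $1$. Given $D$ and $\kappa=\kappa_c(D)$, the *surplus* of $v$ is
$$s_v=B_v-D-\kappa d_v .$$
A system is *admissible* if every surplus is nonnegative.

Fixing a spin means removing the vertex and turning its edges into fields. The next statement follows directly from $\kappa>1$ and $D\ge0$.

**Proposition 2.1** *No remaining vertex loses surplus when we delete an edge, raise a field, fix a spin to $+$, or fix to $-$ a spin with no ferromagnetic edge. Fixing $u$ to $+$ adds $J_e$ to $s_v$ for each ferromagnetic edge $e=uv$. Merging $u$ and $v$ gives a vertex with $s\ge s_u+s_v$ and $d\le d_u+d_v$.*

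**Definition 2.3** An FPRAS returns $Z(G)$ within a factor $e^{\pm\epsilon}$, with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. An FPTAS does so deterministically. Inputs are rational, and we suppress the routine rounding of exponentials.

### C. Main Results

**Theorem 2.1** *Let $D,\kappa\ge0$ satisfy $\kappa\tanh(\kappa+D)\ge1$. For every $G\in\mathcal C(D,\kappa)$ and every vertex $v$,*
$$\sum_{u\in V}(B_u-D-\kappa d_u)\,|I_G(v,u)|\ \le\ H_G(v)-D .$$

Remark: For a ferromagnet and $D=0$, this also follows from the Lee–Yang theorem and the Schwarz–Pick lemma. Our proof uses neither.

**Theorem 2.2** *Fix $D,\kappa\ge0$.*

*(a) Suppose $D>0$ and $\kappa\tanh(\kappa+D)>1$. Then $Z(G)$ has an FPRAS on $\mathcal C(D,\kappa)$. Moreover, $\mu_G$ can be sampled within total variation distance $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

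*(b) Suppose $\kappa\tanh(\kappa+D)<1$. Then there is $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm approximates $Z(G)$ on $\mathcal C(D,\kappa)$ within a factor $e^{cn}$. This holds already for some fixed bounds on degrees and couplings.*

Remark: The exponent of the running time in (a) depends only on $D$ and $\kappa$. For $D=0$ we do not obtain an FPRAS, but we do obtain the threshold for the free energy. Adding $\epsilon$ to every field changes $\log Z$ by at most $\epsilon n$. So, assuming NP $\ne$ RP, the quantity $\frac1n\log Z$ can be efficiently approximated on $\mathcal C(0,\kappa)$ to every fixed additive error if and only if $\kappa\ge\kappa_c(0)$.

**Theorem 2.3** *Fix $D,\kappa>0$ with $\kappa\tanh(\kappa+D)>1$, and fix $\Delta$ and $L$. There are $\rho,C,c>0$ such that the following hold for systems in $\mathcal C(D,\kappa)$ with degrees at most $\Delta$ and all $|J_e|\le L$.*

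*(a) The partition function stays nonzero when all couplings are multiplied by a complex number within distance $\rho$ of $[0,1]$.*

*(b) If two such systems coincide on the ball of radius $k$ around $v$, their marginals at $v$ differ by at most $Ce^{-ck}$.*

*(c) The partition function has an FPTAS.*

Remark: Part (b) covers fixing distant spins to $+$. It cannot cover arbitrary boundary conditions, since a ferromagnet in the uniform field $D$ on the 3-regular tree has several Gibbs measures when the coupling is large [25].

## III. Proofs

Throughout this section $D\ge0$, $\kappa=\kappa_c(D)$ and $0<\delta\le1/4$. The first lemma will determine the sign of the field shift. Its proof uses duplicated spins as in [26].

**Lemma 3.1** *Suppose $B_u\ge d_u$ for all $u$. For $q\in\mathbb R^V$, let $G\pm q$ have fields $B\pm q$. Then for every vertex $w$,*
$$H_{G+q}(w)+H_{G-q}(w)\ge2(B_w-d_w).$$
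*In particular $H_G(w)\ge D$ if $G$ is admissible.*

**Proof:** Changing $B_w$ changes both sides equally, so assume $B_w=d_w$. Since $\tanh$ is odd and increasing, it suffices to prove $\mu_{G+q}\sigma_w+\mu_{G-q}\sigma_w\ge0$. For $q=0$ this follows from (2) by flipping the cluster of $w$.

For general $q$, draw $\sigma\sim\mu_{G+q}$ and $\sigma'\sim\mu_{G-q}$ independently, and condition on $\sigma-\sigma'$. Let $U$ be the set where they agree. The terms containing $q$ are now constant, and each edge leaving $U$ contributes zero to the total energy. The common spins on $U$ therefore form a system with couplings $2J_e$ and fields $2B_u$, which satisfies the hypothesis. By the case $q=0$, the conditional mean of $\sigma_w+\sigma'_w$ is nonnegative. $\Box$

**Lemma 3.2** *Let $G$ be admissible and let $e=vw$ be ferromagnetic. There are $\alpha\in(0,1)$, $b\ge0$ and $\Gamma\ge0$ with the following properties. Let $G_1$ be $G$ with $w$ merged into $v$. Let $G_0$ be $G$ with $e$ deleted and $B_w$ raised by $b$. Then*

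*(i) $\mu_G^{v\pm}=\alpha\,\mu_{G_1}^{v\pm}+(1-\alpha)\,\mu_{G_0}^{v\pm}$ for both signs;*

*(ii) $H_G(v)=\alpha H_{G_1}(v)+(1-\alpha)\big(H_{G_0}(v)-b\,I_{G_0}(v,w)\big)+\Gamma$;*

*(iii) if $s_w\ge\delta$, then $J_e\,|\mu_G^{v+}(A_e)-\mu_G^{v-}(A_e)|\le\alpha/2+6\Gamma/\delta^2$.*

**Proof:** The law of $(\sigma_v,\sigma_w)$ is proportional to $\exp(a_0\sigma_v+a\sigma_w+c\sigma_v\sigma_w)$ for some reals $a_0,a,c$. The effective field at $w$ given $\sigma_v=\pm$ is $a\pm c$. Apply Lemma 3.1 to the system induced on $V\setminus\{v\}$, with $q_u$ the total coupling between $u$ and $v$. This gives $a\ge s_w\ge0$. Hence
$$x:=\mu_G^{v+}(\sigma_w=-)=\frac1{1+e^{2(c+a)}}\ \le\ y:=\mu_G^{v-}(\sigma_w=+)=\frac1{1+e^{2(c-a)}} .$$

For $1\le\ell<1/y$, the parameters that produce the probabilities $(\ell x,\ell y)$ are
$$c(\ell)=\frac14\log\frac{(1-\ell x)(1-\ell y)}{\ell^2xy},\qquad a(\ell)=\frac14\log\frac{y(1-\ell x)}{x(1-\ell y)} .$$
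The function $c(\ell)$ decreases from $c$ to $-\infty$. The function $a(\ell)$ is nondecreasing because $x\le y$. Choose $\lambda>1$ with $c(\lambda)=c-J_e$, and set
$$\alpha=1-1/\lambda,\qquad b=a(\lambda)-a .$$
The two probabilities are then $(\lambda x,\lambda y)$ in $G_0$ and $(0,0)$ in $G_1$. The law of the other spins given $(\sigma_v,\sigma_w)$ is unchanged. This proves (i).

For (ii) put
$$I(\ell)=1-\ell(x+y),\qquad \phi(\ell)=\frac12\log\frac{\cosh(a(\ell)+c(\ell))}{\cosh(a(\ell)-c(\ell))}=\frac14\log\frac{y(1-\ell y)}{x(1-\ell x)} .$$
We have
$$H_G(v)=a_0+\phi(1),\quad H_{G_1}(v)=a_0+a,\quad H_{G_0}(v)=a_0+\phi(\lambda),\quad I_{G_0}(v,w)=I(\lambda).$$
Let $S(\ell)=\phi(\ell)-a(\ell)I(\ell)$. Since $I(1)=\alpha+(1-\alpha)I(\lambda)$, the number defined by (ii) is $\Gamma=S(1)-S(\lambda)/\lambda$.

It remains to show $\Gamma\ge0$. Set
$$m(\ell)=\frac{\ell(y-x)}{2-\ell(x+y)}\in[0,1),\qquad Q(m)=\frac{\operatorname{artanh}m}{m}=\sum_{k\ge0}\frac{m^{2k}}{2k+1}.$$
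Then $\log\frac{1-\ell x}{1-\ell y}=2\operatorname{artanh}m(\ell)$, and substitution gives
$$\frac{S(\ell)}{\ell}=\frac{x+y}4\log\frac yx-\frac{y-x}2\,Q(m(\ell)).$$
Both $m$ and $Q$ are nondecreasing, so
$$\Gamma=\frac{y-x}2\,\big[Q(m(\lambda))-Q(m(1))\big]\ge0.\tag{3}$$
Part (iii) is a calculation from (3), given in the appendix. $\Box$

The next lemma is Weitz's telescoping step [6], at a vertex where it preserves admissibility.

**Lemma 3.3** *Let $G$ be admissible, and suppose the edges at $v$ are $e_i=vw_i$ with couplings $-J_i<0$, $1\le i\le k$. There are systems $G_i$ on $V\setminus\{v\}$, with surpluses at least those of $G$, and numbers $\theta_i>0$ such that*

*(i) for every function $f$, with $f^+$ denoting $f$ evaluated at $\sigma_v=+$,*
$$\mu_G^{v+}f-\mu_G^{v-}f=\mu_G^{v-}(f^+-f)-\sum_i\theta_i\big(\mu_{G_i}^{w_i+}f^+-\mu_{G_i}^{w_i-}f^+\big);$$

*(ii) $H_G(v)-D\ge s_v+\sum_i\theta_i\,(H_{G_i}(w_i)-D)$.*

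**Proof:** To form $G_i$, remove $v$ and its edges. Then add to the field at $w_j$ the amount $-J_j$ for $j<i$, $-\kappa J_i$ for $j=i$, and $+J_j$ for $j>i$. Removing $e_j$ frees surplus $\kappa J_j$, so no surplus decreases. Let $h_i=H_{G_i}(w_i)\ge D$.

Let $\nu_i$ and $Z_i$ be the Gibbs measure and partition function on $V\setminus\{v\}$ when $e_1,\dots,e_i$ see the spin $+$ at $v$ and the other edges see $-$. The measures $\nu_i$ and $\nu_{i-1}$ arise from $G_i$ by adding the fields $(\kappa-1)J_i$ and $(\kappa+1)J_i$ at $w_i$. With $Y_i=[h_i+(\kappa-1)J_i,\ h_i+(\kappa+1)J_i]$, we get
$$\nu_{i-1}-\nu_i=\theta_i\big(\mu_{G_i}^{w_i+}-\mu_{G_i}^{w_i-}\big),\qquad\theta_i=\frac12\int_{Y_i}\operatorname{sech}^2y\,dy .$$
Summing over $i$ gives (i). Similarly,
$$H_G(v)-D=B_v-D+\frac12\log\frac{Z_k}{Z_0}=s_v+\sum_i\frac12\int_{Y_i}(\kappa-\tanh y)\,dy .$$

On $[D,\infty)$ the function $\tanh y+(y-D)\operatorname{sech}^2y$ has derivative $2\operatorname{sech}^2y\,(1-(y-D)\tanh y)$. Its maximum is therefore at $y=\kappa+D$, where it equals $\kappa$. For $y\in Y_i$ we have $y\ge h_i\ge D$, and so $\kappa-\tanh y\ge(h_i-D)\operatorname{sech}^2y$. This proves (ii). $\Box$

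We now define the computation tree $\mathcal T(G,v)$. Its nodes are admissible systems with a distinguished vertex, called the *pivot*. The top node is $(G,v)$.

- If the pivot has a ferromagnetic edge, the node is a *mixing node*. Choose one such edge and apply Lemma 3.2. The children are $(G_1,v)$ and $(G_0,v)$, with weights $\alpha$ and $1-\alpha$.
- Otherwise the node is a *splitting node*. Its children are the pairs $(G_i,w_i)$ of Lemma 3.3, with weights $\theta_i$.

Every child has fewer edges than its parent, so the tree is finite. For a node $\xi$, let $\pi_\xi$ be the product of the weights on the path to $\xi$. Let $K_\xi\subseteq V$ be the set of vertices that make up its pivot. Define
$$N_u=\sum_{\xi\text{ splitting},\ u\in K_\xi}\pi_\xi,\qquad N=\sum_{u\in V}N_u,\qquad\bar\Gamma=\sum_{\xi\text{ mixing}}\pi_\xi\Gamma_\xi .$$
The weights at a mixing node sum to one, so $N_v=1$.

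**Theorem 3.1** *Let $G$ be admissible. Then $|I_G(v,u)|\le N_u$ for all $u$, and*
$$\sum_us_uN_u+\bar\Gamma\le H_G(v)-D.\tag{4}$$
*If all surpluses are at least $\delta$, then also*
$$\Lambda:=\sum_{e\in E^+}J_e\,|\mu_G^{v+}(A_e)-\mu_G^{v-}(A_e)|\le6\delta^{-2}(H_G(v)-D).\tag{5}$$

**Proof:** We use induction on the tree. At a mixing node,
$$N_u(G)=\alpha N_u(G_1)+(1-\alpha)N_u(G_0),$$
with the convention $N_w(G_1)=1$. At a splitting node, $N_u(G)=\sum_i\theta_iN_u(G_i)$ for $u\ne v$. The bound $|I_G(v,u)|\le N_u$ follows from part (i) of Lemmas 3.2 and 3.3.

At a splitting node, (4) follows from Lemma 3.3(ii). At a mixing node, let $s$ be the surplus in $G$. Induction and Proposition 2.1 give
$$H_{G_1}(v)-D\ge\sum_{u\in V}s_uN_u(G_1)+\bar\Gamma(G_1),$$
$$H_{G_0}(v)-D\ge\sum_{u\in V}s_uN_u(G_0)+b\,N_w(G_0)+\bar\Gamma(G_0).$$
Since $b\ge0$ and $N_w(G_0)\ge I_{G_0}(v,w)$, Lemma 3.2(ii) gives (4).

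For (5) we show $\Lambda\le N/2+6\bar\Gamma/\delta^2$. At a splitting node no ferromagnetic edge touches $v$, so $\Lambda(G)\le\sum_i\theta_i\Lambda(G_i)$. At a mixing node, Lemma 3.2 gives
$$\Lambda(G)\le\alpha/2+6\Gamma/\delta^2+\alpha\Lambda(G_1)+(1-\alpha)\Lambda(G_0),$$
while $N(G)=\alpha(N(G_1)+1)+(1-\alpha)N(G_0)$. This closes the induction. Finally $N/2+6\bar\Gamma/\delta^2\le6\delta^{-2}(\delta N+\bar\Gamma)$, and (4) applies. $\Box$

**Proof of Theorem 2.1:** Replacing $\kappa$ by $\kappa_c(D)$ only increases the left side. Now apply Theorem 3.1. $\Box$

We next pass to complex weights. Let $\mathcal K$ be the class of systems with degrees at most $\Delta$, all $|J_e|\le L$ and all $s_v\ge\delta$. Call $\Phi=e^g$ *$\eta$-small* if $g$ is a sum of complex terms, each of modulus at most $\eta$ and depending on at most two spins, with every spin in at most $\Delta$ terms. Fixing spins preserves this property.

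**Lemma 3.4** *There are $0<\eta\le\gamma\le1/2$, depending only on $D,\delta,\Delta,L$, such that for all $G\in\mathcal K$, all $v$ and all $\eta$-small $\Phi$,*
$$\mu_G^{v+}\Phi\ne0\qquad\text{and}\qquad|\mu_G^{v-}\Phi-\mu_G^{v+}\Phi|\le\gamma\,|\mu_G^{v+}\Phi| .$$

**Proof:** Implied constants depend only on $D,\delta,\Delta,L$. We use induction on $n$. The conclusion implies $|\mu_G\Phi/\mu_G^{v+}\Phi-1|\le\gamma$. Fixing spins one at a time, we find that every $G'\in\mathcal K$ with fewer than $n$ vertices satisfies, for every vertex set $U$,
$$\mu_{G'}\Phi\neq0,\qquad\mu_{G'}(\Phi\mid\sigma_U=+)=e^{O(\gamma|U|)}\,\mu_{G'}\Phi.\tag{6}$$
In particular $P:=\mu_G^{v+}\Phi\ne0$.

*Step 1: the tree has bounded weight.* The measures $\mu_G^{v\pm}$ do not depend on $B_v$, so assume $s_v=\delta$. Then $H_G(v)=O(1)$, and $N=O(1)$ by (4). A run of mixing nodes ending at a splitting node $\xi$ has length at most $\Delta|K_\xi|$. Since mixing preserves total weight,
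$$\sum_\xi\pi_\xi\le(\Delta+1)N\le M$$
for a constant $M$.

*Step 2: a crude bound at each node.* Let $\xi$ have depth $k$. Let $U_\xi$ be the union of $K_\xi$ and all pivots removed earlier, so that $|U_\xi|\le k+1$. Let $\nu_\xi^\pm$ be the two conditional measures at $\xi$, extended to $V$ by giving the removed pivots spin $+$. We claim there are constants $c_1,C_1>0$ such that
$$|\nu_\xi^\pm\Phi-P|\le C_1\gamma(k+1)|P|\qquad\text{whenever }\gamma(k+1)\le c_1.\tag{7}$$

For $\nu_\xi^-$, open edges as in (2), and let $C$ be the set of other vertices in the cluster of the pivot. For $\nu_\xi^+$, put $C=\emptyset$. Given $C$, the spins outside $U_\xi\cup C$ form a smaller system in $\mathcal K$. In the minus case this holds because all ferromagnetic edges leaving the cluster are closed.

Let $U$ consist of $U_\xi\cup C$ and all its neighbours, through edges of $G$ or terms of $g$. Fix the remaining spins of $U$ to $+$. The resulting law on $V\setminus U$ is that of $\mu_G(\cdot\mid\sigma_U=+)$. Under these two conditionings, $\Phi$ differs by a constant factor $e^{O(\eta|U|)}$. Applying (6) twice gives
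$$\nu_\xi^\pm(\Phi\mid C)=P\exp\big(O(\gamma(k+1+|C|))\big).$$

To bound $|C|$, lower the pivot's field until its surplus is zero, which does not change $\nu_\xi^-$. The pivot is then minus with probability at least $e^{-O(k+1)}$. By (2),
$$\nu_\xi^-(|C|\ge j)\le e^{O(k+1)-2\delta j}.$$
Thus $Y=k+1+|C|$ satisfies $\mathbb E\,e^{\delta Y/(k+1)}=O(1)$. By convexity, $\mathbb E(e^{O(\gamma Y)}-1)=O(\gamma(k+1))$ when $\gamma(k+1)$ is small enough. This proves (7).

*Step 3: cutting the tree.* Choose $T$ with $\sum_{j=1}^T1/j\ge4C_1M$, and then choose $\gamma\le\min(1/2,c_1/T)$. By Step 1, some depth $k<T$ has total weight at most $1/(4C_1(k+1))$. Expanding to that depth with part (i) of Lemmas 3.2 and 3.3,
$$\mu_G^{v+}\Phi-\mu_G^{v-}\Phi=\sum_{\text{depth }k}\pm\pi_\xi(\nu_\xi^+\Phi-\nu_\xi^-\Phi)+\sum_{\substack{\text{splitting}\\ \text{depth}<k}}\pm\pi_\xi\,\nu_\xi^-(\Phi^+-\Phi).$$
Here $\Phi^+$ is $\Phi$ with $K_\xi$ set to $+$. By (7), the first sum has modulus at most $\gamma|P|/2$.

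In the second sum, $\nu_\xi^-$ is the Gibbs measure of a smaller system in $\mathcal K$. Write $\Phi^+-\Phi=\Phi F$. The function $F$ depends on at most $\Delta T$ free spins, and $|F|\le e^{2\Delta T\eta}-1$. Expand $F$ in the indicators $\mathbf 1\{\sigma_S=+\}$. The coefficients have total modulus at most $3^{\Delta T}\max|F|$. By (6) and (7), the second sum has modulus
$$O\big(3^{\Delta T}\big)\,(e^{2\Delta T\eta}-1)\,|P| .$$
This is at most $\gamma|P|/2$ for a small enough constant $\eta$. $\Box$

## IV. Approximating Partition Function

Let $(D_1,\kappa_1)$ be the parameters of Theorem 2.2(a) or Theorem 2.3. Choose $0<D<D_1$ with $\kappa:=\kappa_c(D)<\kappa_1$, and put $\delta=\min(1/4,\,D_1-D,\,\kappa_1-\kappa)$. Every input then satisfies
$$s_v\ge\delta(1+d_v)\quad\text{for all }v.\tag{8}$$
This condition is preserved by merging vertices and by fixing spins to $+$. Number the vertices $1,\dots,n$. As in [12],
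$$Z(G)=w_G(+,\dots,+)\prod_{j=1}^np_j^{-1},\qquad p_j=\mu_G(\sigma_j=+\mid\sigma_1=\dots=\sigma_{j-1}=+).\tag{9}$$
Each $p_j$ is a marginal of a system satisfying (8), and $p_j\ge1/2$ by Lemma 3.1.

We need two covariance bounds.

**Lemma 4.1** *Let $\mu=\mu_G$ and let $f$ be real.*

*(i) If all $s_v\ge\delta$, then*
$$\sum_{e\in E^+}2J_e\,\frac{\operatorname{Cov}(f,\mathbf 1_{A_e})^2}{\mu(A_e)}\le\frac{64}{\delta^2}\operatorname{Var}f .$$

*(ii) If all $s_v\ge\delta(\frac12+d_v)$ and $\sum_{e\in E^+}J_e\le\delta/2$, then*
$$\sum_v\frac{\operatorname{Cov}(f,\mathbf 1\{\sigma_v=-\})^2}{\mu(\sigma_v=-)}\le\frac4\delta\operatorname{Var}f .$$

**Proof:** We use the following observation. Suppose $r_i,\omega_i>0$ and $r_i\sum_j|\operatorname{Cov}(g_i,g_j)|\,\omega_j\le K\omega_i$ for all $i$. Then the Gram matrix of the functions $\sqrt{r_i}(g_i-\mu g_i)$ has largest eigenvalue at most $K$. Consequently $\sum_ir_i\operatorname{Cov}(f,g_i)^2\le K\operatorname{Var}f$.

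(i) For a signed measure $\nu$ put $\|\nu\|=\sum_{e'\in E^+}J_{e'}|\nu(A_{e'})|$. Let $e=uv$. We have
$$\mu^{u+}-\mu=\mu(\sigma_u=-)(\mu^{u+}-\mu^{u-}),\qquad \mu(\sigma_u=-)\,H_G(u)\le\sup_{h\ge0}he^{-2h}\le\tfrac15 .$$
So (5) gives $\|\mu^{u+}-\mu\|\le6\delta^{-2}/5$, and likewise for $v$.

Now fix $u$ to $+$ and repeat the argument at $v$. A ferromagnetic edge $e'=uw$ becomes the event $\sigma_w=+$, and $J_{e'}$ becomes part of $s_w$. These edges are therefore covered by (4), and
$$\|\mu^{u+,v+}-\mu^{u+}\|\le(6\delta^{-2}+1)/5 .$$
With $X_u=\mathbf 1\{\sigma_u=+\}$ we have $\mathbf 1_{A_e}=1-X_u-X_v+2X_uX_v$. Hence
$$\sum_{e'\in E^+}J_{e'}|\operatorname{Cov}(\mathbf 1_{A_e},\mathbf 1_{A_{e'}})|\le\frac{36\delta^{-2}+2}5\le\frac8{\delta^2}.$$
Use the observation with $r_e=\omega_e=J_e$, and note that $\mu(A_e)\ge1/4$ by Lemma 3.1 applied twice.

(ii) Here $H_G(v)-D\le s_v+(\kappa+1)d_v+\delta/2\le4s_v/\delta$. For $g_v=\mathbf 1\{\sigma_v=-\}$ we have $|\operatorname{Cov}(g_v,g_u)|\le(\mu g_v)\,|I_G(v,u)|$. Use Theorem 2.1 and the observation with $r_v=1/\mu g_v$ and $\omega_v=s_v$. $\Box$

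The next lemma is a standard localization estimate [17]. A proof is in the appendix.

**Lemma 4.2** *Draw $\sigma\sim\mu$ from a finite set, and let $A_i$ be finitely many events. For each $A_i$ that contains $\sigma$, start an independent exponential clock of rate $r_i$. Let $X_t$ be the set of clocks that have rung by time $t$. The law of $\sigma$ given $X_t$ is*
$$\mu_t(\sigma)\propto\mu(\sigma)\prod_{i\in X_t}\mathbf 1_{A_i}(\sigma)\prod_{i\notin X_t}e^{-tr_i\mathbf 1_{A_i}(\sigma)} .$$
*Suppose $\sum_ir_i\operatorname{Cov}_{\mu_t}(f,\mathbf 1_{A_i})^2/\mu_t(A_i)\le K(t)\operatorname{Var}_{\mu_t}f$ for all $t\le T$ and all values of $X_t$. Then*
$$\mathbb E\operatorname{Var}_{\mu_T}f\ge\exp\Big(-\int_0^TK(t)\,dt\Big)\operatorname{Var}_\mu f .$$

**Algorithm for Sampling from $\mu_G$**

**Input:** a system satisfying (8), and a precision $\epsilon\in(0,1/2)$.

Lower every coupling that exceeds $L_0=n+\log(1/\epsilon)$ to $L_0$. Let $W=\sum_{e\in E^+}J_e$ and $\tau=\delta/(2(n+W))$. Start from the all-plus configuration, and repeat the following round $\lceil\tau^{-65/\delta^2}L_0\rceil$ times.

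1. Select each ferromagnetic edge with equal end spins independently with probability $1-e^{-2(1-\tau)J_e}$. Contract the selected edges and multiply the other ferromagnetic couplings by $\tau$. Call the result $G'$.
2. Freeze each minus vertex of $G'$ independently with probability $1-\tau$.
3. Resample the unfrozen vertices of $G'$ with weights $w_{G'}(\sigma)\,\tau^{j(\sigma)}$, where $j(\sigma)$ is the number of unfrozen minus vertices.

**Output:** the final configuration.

**Proof of Theorem 2.2(a):** Normalize weights so that the all-plus configuration has weight $1$. By (1), lowering the couplings changes the weights by at most $2^ne^{-2L_0}\le\epsilon^2/3$ in total. So it suffices to treat the new system, in which $1/\tau$ is polynomially bounded.

Step 1 is the process of Lemma 4.2 with events $A_e$, rates $2J_e$ and $T=1-\tau$. At time $t$, the conditional law is the Gibbs measure of a contraction of $G$ with ferromagnetic couplings $(1-t)J_e$. This system satisfies (8). Lemma 4.1(i) gives $K(t)=64\delta^{-2}/(1-t)$, so at least a fraction $\tau^{64/\delta^2}$ of the variance remains.

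Step 2 is the same process on $G'$ with events $\{\sigma_v=-\}$, rates $1$ and $T=\log(1/\tau)$. At time $t$, the frozen spins are fixed to $-$ and the other fields are raised by $t/2$. The ferromagnetic couplings of $G'$ sum to at most $\delta/2$, so freezing costs each vertex at most $\delta/2$ of surplus. Lemma 4.1(ii) applies, and at least a further fraction $\tau^{4/\delta}\ge\tau^{1/\delta^2}$ remains.

Step 3 draws $\sigma$ from its conditional law given the selected edges and frozen vertices. Call this information $X$. One round acts on functions as $f\mapsto\mathbb E[\mathbb E[f\mid X]\mid\sigma]$. It is reversible and positive semidefinite, with Dirichlet form $\mathbb E\operatorname{Var}(f\mid X)$. Its spectral gap is therefore at least $\tau^{65/\delta^2}$. By (1), the starting state has probability at least $2^{-n}$. The final distance from stationarity is thus at most $\frac12 2^{n/2}e^{-L_0}\le\epsilon/2$.

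Step 3 is carried out by rejection. Propose the unfrozen spins independently, each minus with odds $\tau$. Accept with probability $w_{G'}(\sigma)/w_{G'}(\sigma^*)$, where $\sigma^*$ is plus on all unfrozen vertices. The system on these vertices is admissible, so the ratio is at most $1$ by (1). Each trial succeeds with probability at least $(1+\tau)^{-n}\ge1/e$. Capping the number of trials at a polynomial therefore adds negligible error.

Finally, each $p_j\ge1/2$ in (9) can be estimated within a factor $e^{\pm\epsilon/n}$, with failure probability at most $1/(4n)$, from polynomially many samples. This gives the FPRAS. $\Box$

**Proof of Theorem 2.2(b):** Let
$$\varphi_J(x)=\operatorname{artanh}(\tanh J\tanh x)=\frac12\int_{-J}^J\tanh(x+s)\,ds .$$
Consider the Ising model with coupling $-J<0$ and field $B$ on the $\Delta$-regular tree, $\Delta\ge3$. It lies strictly in the non-uniqueness region if the solution of $x=B-(\Delta-1)\varphi_J(x)$ has $(\Delta-1)\varphi_J'(x)>1$ [7], [8]. In that region there is $c>0$ such that approximating $Z$ on $\Delta$-regular graphs within $e^{cn}$ is impossible in randomized polynomial time, unless NP = RP [9, Theorem 2 and the discussion after it]. We find such parameters inside $\mathcal C(D,\kappa)$.

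Write $\kappa_c=\kappa_c(D)>\kappa$ and $x=\kappa_c+D$, so that $\tanh x=1/\kappa_c$. At $R=\cosh^2x=\kappa_c^2/(\kappa_c^2-1)$ we have $x+R\tanh x=D+\kappa_cR$. Hence some $R>\cosh^2x$ satisfies
$$x+R\tanh x>D+\kappa R .$$
Put $J=R/(\Delta-1)$ and $B=x+(\Delta-1)\varphi_J(x)$. As $\Delta\to\infty$,
$$B\to x+R\tanh x,\qquad\Delta J\to R,\qquad(\Delta-1)\varphi'_J(x)\to R\operatorname{sech}^2x>1 .$$
For a large fixed $\Delta$ we thus have both non-uniqueness and $B>D+\kappa\Delta J$. Both conditions are open, so $J$ and $B$ may be taken rational. $\Box$

**Proof of Theorem 2.3:** Let $G(z)$ have couplings $zJ_e$. For $z_0\in[0,1]$ we have $G(z_0)\in\mathcal K$. If $|z-z_0|\le\rho:=\eta/L$, then
$$\Phi=\exp\Big((z-z_0)\sum_{e=uv}J_e\sigma_u\sigma_v\Big)$$
is $\eta$-small. Lemma 3.4 gives $Z(G(z))\ne0$, which is (a). It also shows that the marginal $p(z)$ of the event $\sigma_v=+$ is analytic in this neighbourhood of $[0,1]$, with $|p(z)|\le1/(1-\gamma)\le2$.

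There is a polynomial $\psi$ with $\psi(0)=0$ and $\psi(1)=1$ that maps a disc of some radius $\beta>1$, centred at $0$, into this neighbourhood [20, Lemma 2.2.3]. Apply Cauchy's estimate to $p\circ\psi$. The Taylor coefficients of $p$ at $0$ up to order $k$ then determine $p(1)$ within $O(\beta^{-k})$.

For $F\subseteq E$, let $p_F(z)$ be the same marginal with only the edges of $F$ kept. By Möbius inversion,
$$p(z)=\sum_{F\subseteq E}\ \sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\,p_{F'}(z).$$
The inner sum vanishes when any coupling in $F$ is zero, so it is divisible by $z^{|F|}$. It is identically zero unless $F$ is empty, or is connected and touches $v$. The coefficients up to order $k$ therefore depend only on the ball of radius $k$ around $v$. This proves (b).

There are $e^{O(k)}$ such sets with $|F|\le k$, and each is handled by enumeration in time $e^{O(k)}$. Taking $k=O(\log(n/\epsilon))$ for each factor of (9) proves (c). $\Box$

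## V. Conclusion and Further Work

For fields $B_v\ge D+\kappa d_v$ with fixed $D>0$, the curve $\kappa\tanh(\kappa+D)=1$ separates an FPRAS from NP-hardness, with no restriction on degrees or ferromagnetic couplings. The threshold is exact for the class as a whole. Subclasses with a prescribed degree or prescribed antiferromagnetic couplings may remain tractable beyond it.

Three questions remain. First, is there an FPRAS for $D=0$ and $\kappa>\kappa_c(0)$? Theorem 2.1 holds there, and such a scheme would contain the zero-field theorem of Jerrum and Sinclair. Second, is there an FPRAS on the critical curve? Third, can the bounds on degrees and couplings be removed from the deterministic algorithm? The methods of [11] may help with the last question.

## Appendix

**Proof of Lemma 3.2(iii):** Keep the notation of that proof, and note that $a(\ell)\ge a\ge\delta$. The quantity to be bounded is
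$$J_e(y-x)=\int_1^\lambda(y-x)\,|c'(\ell)|\,d\ell,\qquad|c'(\ell)|=\frac1{4\ell}\Big(\frac1{1-\ell x}+\frac1{1-\ell y}\Big).$$

Case 1. Where $\ell y\le1/2$, we have $|c'|\le1/\ell$ and $y-x\le1/(2\ell)$. This part of the integral is at most $\int_1^\lambda d\ell/(2\ell^2)=\alpha/2$.

Case 2. Where $\ell y>1/2$,
$$\frac{2m}{1+m}=1-\frac{1-\ell y}{1-\ell x}=\ell y\,(1-e^{-4a(\ell)})\ge\frac{1-e^{-4\delta}}2\ge\delta ,$$
so $m\ge\delta/2$. Also, writing $r=2-\ell(x+y)$,
$$Q'(m)\ge\frac{2m}{3(1-m^2)},\qquad m'=\frac{2m}{\ell r},\qquad1-m^2=\frac{4(1-\ell x)(1-\ell y)}{r^2}.$$
Together these give
$$\frac d{d\ell}Q(m(\ell))\ge\frac43m^2|c'|\ge\frac{\delta^2}3|c'| .$$
Since $Q(m(\ell))$ is nondecreasing, (3) shows that this part of the integral is at most $6\Gamma/\delta^2$. $\Box$

**Proof of Lemma 4.2:** Bayes' rule gives the formula for $\mu_t$. It also shows that the ringing times carry no further information about $\sigma$. Hence $M_t=\mu_tf$ is a bounded martingale of finite variation. A clock $i\notin X_t$ rings at rate $r_i\mu_t(A_i)$, and $M_t$ then jumps by $\operatorname{Cov}_{\mu_t}(f,\mathbf 1_{A_i})/\mu_t(A_i)$. Since $\mathbb E\operatorname{Var}_{\mu_t}f=\mu(f^2)-\mathbb EM_t^2$,
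$$\frac d{dt}\,\mathbb E\operatorname{Var}_{\mu_t}f=-\,\mathbb E\sum_ir_i\frac{\operatorname{Cov}_{\mu_t}(f,\mathbf 1_{A_i})^2}{\mu_t(A_i)}\ge-K(t)\,\mathbb E\operatorname{Var}_{\mu_t}f .$$
Integrating gives the claim. $\Box$
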